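# Online Learning of Energy Efficient Routes with Recuperation

Claude

*Autonomous unpublished manuscript*

## Abstract

Electric vehicles recover energy when braking, so a road segment may have negative mean consumption, although no cycle does. Optimal routes are easy to compute when the means are known. The estimates used for exploration, however, can contain negative cycles, and existing learning methods for this application discard the recovered energy. We ask whether conservation of energy alone suffices for efficient learning when the vehicle drives only simple paths, and we show that it does. For every fixed $\epsilon>0$, a deterministic algorithm with polynomial time per step has regret $\tilde{\mathcal O}(S\,m^{1/2+\epsilon}\sqrt T)$. Here $m$ is the number of edges, $T$ is the horizon, and $S$ bounds the total noise scale of an optimal route. In terms of these parameters, the bound is minimax optimal up to $m^\epsilon$ and logarithmic factors. It extends to batched feedback and to fleets of vehicles. In contrast, we prove that optimistic route selection is NP-hard in this setting, even when the confidence width may be inflated exponentially.

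## 1 Introduction

The route that uses the least energy often depends on recuperation. A road over a hill is expensive on the way up, but much of that energy returns on the way down. Route planning for electric vehicles therefore uses graphs with negative edge weights [3]. Conservation of energy excludes negative cycles, so the Bellman-Ford algorithm finds an optimal route when the weights are known.

Åkerblom, Chen and Haghir Chehreghani [2] study the case where the weights must be learned by driving. They formulate it as a combinatorial semi-bandit problem and explore with Thompson Sampling and BayesUCB. They observe that edge-wise estimates need not respect conservation of energy, and they replace each consumption by its positive part before planning. This changes the objective. A hill with consumptions $2$ and $-1$ is better than a flat road with consumption $3/2$, but appears worse after rectification. An agent that converges to the rectified optimum can thus have linear regret in actual energy.

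The difficulty is not removed by changing the shortest path solver. Lower confidence bounds can create negative cycles, and finding a shortest simple path is then NP-hard. Erasing the loops of an optimistic walk may erase exactly the edges that needed to be observed. Even the customary initialization, in which each usable edge is played once, is unavailable: deciding whether an edge of a directed graph lies on a simple source-target path is NP-complete [6].

In this paper we ask the following question. *If the only structure known about the true weights is that no cycle gains energy, can a vehicle that never drives a loop learn with $\sqrt T$ regret in polynomial time?*

### 1.1 Related Work

Optimistic algorithms for stochastic combinatorial semi-bandits are developed in [4, 7]. Kveton et al. [12] prove a regret bound of $\mathcal O(\sqrt{LmT\log T})$ for super-arms of at most $L$ bounded edges, and a lower bound matching it up to the logarithm. These algorithms call an exact optimization oracle on the confidence bounds, which in our setting is NP-hard. Sandberg et al. [16] extend [2] to Gaussian process models, and they also rectify the weights.

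Three changes to the problem avoid the difficulty. If a vertex potential making all true weights non-negative is known, for example from exact altitude and mass data, one can reweight as in [10] and clip the confidence bounds at zero. If loops are permitted, one can unroll the network into an acyclic graph. Maiti et al. [14, Appendix E.4] do this for adversarial losses, explicitly because of the hardness of simple paths, and the comparison-based algorithm of [5] also uses walks. Finally, a prior supported on weights without negative cycles gives Thompson Sampling valid samples, but a Bayesian analysis then bounds only the average regret over that prior. We assume no potential, allow no loops, and bound the regret on every instance.

We use several earlier ideas. Fixing a prefix, deleting its vertices and completing it by a shortest path is the basic step of Yen's algorithm [17]. Travelling through well-estimated territory to reach a poorly estimated action is the principle behind $E^3$ [11]. Our sample sizes follow the minimax grid for batched bandits [8, 15]. The graph in our hardness proof is a contracted form of the switch construction of Fortune, Hopcroft and Wyllie [6]. The new ingredients are Lemmas 2 and 3, and the interval weights in Lemma 11.

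### 1.2 Our Contributions

Our algorithm solves shortest path problems only for *upper* confidence bounds on consumption, which inherit the absence of negative cycles. It explores by forcing the route through at most $k$ edges, called waypoints. We show that $k$ waypoints give regret exponent $1/(2-2^{-k})$ in the horizon, that is, $2/3,\ 4/7,\ 8/15,\dots$ (Theorem 1).

By spreading the computation over time, we obtain regret $\tilde{\mathcal O}(S\,m^{1/2+\epsilon}\sqrt T)$ with $\mathcal O(m^{4+\log_2(1/\epsilon)})$ operations per step, independently of $T$ (Theorem 7). To our knowledge, no polynomial-time algorithm with sublinear regret on every instance has been published for this problem. We also give a logarithmic gap-dependent bound and a multi-agent bound. All of these allow arbitrary correlation between edges.

Finally, we show that the inequality underlying the usual analysis of optimistic algorithms cannot be guaranteed in polynomial time unless P = NP, even with an exponentially large constant (Theorem 9).

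## 2 Energy Consumption Model with Recuperation

In this section, we describe the road network and then the learning problem.

### 2.1 Setup of the Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ vertices and $m\ge2$ edges. It has a source $s$, from which every vertex is reachable, and a target $z\ne s$. Throughout, *paths are simple*, and $\mathcal P$ is the set of paths from $s$ to $z$. For $w\in\mathbb R^{\mathcal E}$, we write $w(p)=\sum_{e\in p}w_e$. For a path $q=\langle v_0,\dots,v_\ell\rangle$, we write $q[i,j]$ for its subpath from $v_i$ to $v_j$.

We call $w$ *conservative* if every directed cycle, and hence every closed walk, has non-negative weight. Let $\theta_e$ be the unknown mean energy consumption of edge $e$, and let $p^*$ minimize $\theta(p)$ over $\mathcal P$. As in [2], battery capacity is not modeled.

**Assumption 1.** The vector $\theta$ is conservative.

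**Assumption 2.** The agent knows a nominal value $\mu_e$ and a scale $\sigma_e\ge0$ for each edge, with $|\theta_e-\mu_e|\le\sigma_e$. The consumption vectors $X_1,X_2,\dots\in\mathbb R^{\mathcal E}$ are i.i.d. with mean $\theta$, and each $X_{e,t}-\theta_e$ is $\sigma_e$-subgaussian.

**Assumption 3.** The agent knows a number $S\ge\sigma(p^*)$.

Neither $\mu$ nor $X_t$ has to be conservative, and the coordinates of $X_t$ may be dependent. The sum of the $n-1$ largest scales is always a valid $S$. In the experiments of [2], scales are proportional to nominal consumption. For such scales, $\sigma(p^*)$ is proportional to the total absolute nominal energy along $p^*$, regardless of its number of edges.

### 2.2 Feedback and Regret

At each time step $t=1,\dots,T$, where $T\ge m$, the agent drives a path $p_t\in\mathcal P$ and observes $X_{e,t}$ for $e\in p_t$. Its regret is

$$\mathrm{Regret}(T):=\sum_{t=1}^T\big(\theta(p_t)-\theta(p^*)\big).$$

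We say that the agent has *lag at most $K$* if $p_t$ is computed from the observations of steps $1,\dots,t'$, where $t'$ is fixed in advance and $\max(0,t-K)\le t'<t$. Immediate feedback is the case $K=1$, and batches of size $K$ give lag at most $K$. Running times in Sections 3 and 4 count arithmetic operations and comparisons.

## 3 Online Learning and Exploration with Waypoints

### 3.1 Waypoint Routes

For a path $P$ starting at $s$, let $\mathcal G_P$ be the graph obtained by deleting all vertices of $P$ except the last. Given a conservative vector $u$, Algorithm 1 builds a route through prescribed edges. Shortest paths are taken from the tree returned by a fixed implementation of Bellman-Ford.

> **Algorithm 1** Route through waypoints $e_1,\dots,e_j$
>
> 1. $P\leftarrow\langle s\rangle$.
> 2. For $i\leftarrow1,\dots,j$: append to $P$ a $u$-shortest path in $\mathcal G_P$ from the end of $P$ to the tail of $e_i$, and then append $e_i$.
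> 3. Append to $P$ a $u$-shortest path in $\mathcal G_P$ from the end of $P$ to $z$, and return $P$.
>
> The algorithm fails if a required path does not exist, or if appending some $e_i$ repeats a vertex.

Let $\mathcal C_k(u)\subseteq\mathcal P$ be the set of routes returned for sequences of at most $k$ waypoints. The empty sequence gives a $u$-shortest path, so this set is non-empty. There are at most $2m^k$ sequences, and a depth-first enumeration needs one Bellman-Ford computation for each. Hence $\mathcal C_k(u)$ can be searched in $\mathcal O(m^{k+2})$ operations.

### 3.2 Waypoint Exploration

Fix $\delta\in(0,1)$ and integers $1=N_0\le N_1\le\dots\le N_k$. Define

$$\beta:=8\ln(2mT/\delta),\qquad \rho_j:=\sqrt{\beta/N_j}.$$

The *grade* $g(e)$ of an edge is the largest $j\in\{1,\dots,k\}$ such that at least $N_j$ observations of $e$ are available. In that case, $\hat\theta_e$ is the average of the first $N_j$ of them. If there is no such $j$, we set $g(e)=0$ and $\hat\theta_e=\mu_e$. The grade $g(p)$ of a path is the smallest grade of its edges, or $k$ if it has no edges.

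> **Algorithm 2** Waypoint exploration
>
> For $t\leftarrow1,\dots,T$:
>
> 1. Compute $g$ and $\hat\theta$ from the available observations.
> 2. Set $u_e\leftarrow\hat\theta_e+\tfrac12\sigma_e\rho_{g(e)}$ for every edge.
> 3. If $u$ is conservative, let $p_t$ minimize $I(p):=u(p)-S\rho_{g(p)}$ over $\mathcal C_k(u)$. Otherwise, let $p_t$ be any path in $\mathcal P$.
> 4. Drive $p_t$.

The exploration bonus is given to a route as a whole, and it depends only on the least explored edge of the route. It never enters a shortest path computation.

#### 3.2.1 Regret analysis

**Theorem 1.** *Let $k\ge1$, $\alpha_k:=1/(2-2^{-k})$, $\gamma:=(T/m)^{\alpha_k}$ and $N_j:=\lceil\gamma^{\,2-2^{1-j}}\rceil$. With lag at most $K$, Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le S\sqrt\beta\,\Big((2k+1)\,m^{1-\alpha_k}T^{\alpha_k}+k\,mK\Big).$$

The proof uses four lemmas. The main concern is that a shortest path to a waypoint might use vertices that the optimal route needs later. The first lemma shows that this does not happen if the waypoint is placed as late as possible.

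**Lemma 2.** *Let $\theta$ be conservative, $u\ge\theta$ and $w\ge\theta$. Let $q=\langle v_0,\dots,v_\ell\rangle$ be a path in a subgraph $\mathcal H$. Let $i$ be the largest index such that the $u$-distance from $v_0$ to $v_i$ in $\mathcal H$ is at most $w(q[0,i])$, and let $R$ be any $u$-shortest path from $v_0$ to $v_i$ in $\mathcal H$. Then:*

*(a) $R$ contains none of $v_{i+1},\dots,v_\ell$.*

*(b) If $i<\ell$, then the edge $e=(v_i,v_{i+1})$ satisfies $u_e>w_e$.*

*Proof.* The index $0$ satisfies the condition, so $i$ exists. Suppose that $R$ contains $v_j$ with $j>i$, and split $R$ at $v_j$ into $R_1$ followed by $R_2$. The path $q[i,j]$ followed by $R_2$ is a closed walk. Therefore

$$
\begin{aligned}
u(R_1)&=u(R)-u(R_2)\\
&\le w(q[0,i])-\theta(R_2)&&\text{(choice of $i$, and $u\ge\theta$)}\\
&\le w(q[0,i])+\theta(q[i,j])&&\text{($\theta$ is conservative)}\\
&\le w(q[0,j])&&\text{($w\ge\theta$).}
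\end{aligned}
$$

Thus $j$ also satisfies the condition, contradicting the maximality of $i$. This proves (a).

If $i<\ell$, then by (a), $R$ followed by $e$ is a path to $v_{i+1}$. By maximality of $i$,

$$w(q[0,i])+w_e<u(R)+u_e\le w(q[0,i])+u_e,$$

which proves (b). ∎

We now apply Lemma 2 repeatedly. Each application either reaches the target or finds an edge of lower grade than all edges used so far.

**Lemma 3.** *Let $\rho_0\ge\dots\ge\rho_k\ge0$ and $g:\mathcal E\to\{0,\dots,k\}$ be arbitrary. Suppose that Assumptions 1 and 3 hold, and that*

$$\theta_e\le u_e\le\theta_e+\sigma_e\rho_{g(e)}\qquad\text{for all }e\in\mathcal E.\tag{3.1}$$

*Then $u$ is conservative, and every minimizer $p$ of $I$ over $\mathcal C_k(u)$ satisfies*

$$\theta(p)-\theta(p^*)\le S\rho_{g(p)}.\tag{3.2}$$

*Proof.* The vector $u$ is conservative because $u\ge\theta$. It suffices to find $p'\in\mathcal C_k(u)$ with $I(p')\le\theta(p^*)$, since then

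$$\theta(p)\le u(p)=I(p)+S\rho_{g(p)}\le\theta(p^*)+S\rho_{g(p)}.$$

Write $p^*=\langle v_0,\dots,v_\ell\rangle$. We choose waypoints one at a time. After $j$ choices, the partial route $P$ built by line 2 of Algorithm 1 will have the following properties, for some index $h$:

1. $P$ ends at $v_h$ and contains none of $v_{h+1},\dots,v_\ell$.
2. $g(P)\le k-j$.
3. $u(P)\le\theta(p^*[0,h])+\rho_{g(P)}\,\sigma(p^*[0,h])$.

These hold for $j=0$ and $P=\langle s\rangle$. Suppose that they hold for $j$. By property 1, $p^*[h,\ell]$ is a path in $\mathcal G_P$. Apply Lemma 2 to this path, with $\mathcal H=\mathcal G_P$ and $w=\theta+\rho_{g(P)}\sigma$. Let $v_i$ be the resulting vertex, and let $R$ be the shortest path from $v_h$ to $v_i$ that Algorithm 1 would select. Writing concatenation as a product, property 3 and the choice of $v_i$ give

$$u(PR)\le\theta(p^*[0,i])+\rho_{g(P)}\,\sigma(p^*[0,i]).\tag{3.3}$$

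Suppose first that $i=\ell$. Then $p':=PR$ is the route returned for the $j$ chosen waypoints, and $j\le k$ by property 2. Since $\rho_{g(P)}\le\rho_{g(p')}$ and $\sigma(p^*)\le S$, Eq. 3.3 gives $I(p')\le\theta(p^*)$, as required.

Suppose instead that $i<\ell$. We choose $e=(v_i,v_{i+1})$ as the next waypoint. By property 1 and Lemma 2(a), $P':=PRe$ is a path, and it has property 1 with index $i+1$. Lemma 2(b) and Eq. 3.1 give

$$\sigma_e\rho_{g(P)}<u_e-\theta_e\le\sigma_e\rho_{g(e)}.$$

Hence $g(e)<g(P)$, and $P'$ has property 2 for $j+1$. Property 3 follows by adding $u_e\le\theta_e+\sigma_e\rho_{g(e)}$ to Eq. 3.3, because $\rho_{g(P')}$ is at least both $\rho_{g(P)}$ and $\rho_{g(e)}$.

Grades are non-negative, so the second case occurs at most $k$ times. The construction therefore ends in the first case. ∎

The remaining two lemmas are standard concentration and counting arguments.

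**Lemma 4.** *With probability at least $1-\delta$, Eq. 3.1 holds at every step of Algorithm 2.*

*Proof.* It suffices to show that $|\hat\theta_e-\theta_e|\le\frac12\sigma_e\rho_{g(e)}$. This holds almost surely if $\sigma_e=0$. For grade $0$, it follows from Assumption 2 and $\beta\ge4$.

Fix an edge with $\sigma_e>0$ and an integer $1\le N\le T$. Let $Z$ be the sum of $X_{e,t}-\theta_e$ over the first $N$ traversals of $e$, or over all traversals if there are fewer. Since $p_t$ is determined before $X_t$ is drawn, the usual exponential supermartingale gives $\mathbb E[\exp(\xi Z)]\le\exp(\xi^2\sigma_e^2N/2)$ for all $\xi\in\mathbb R$. By the Chernoff bound,

$$\Pr\Big\{|Z|>\tfrac12\sigma_e\sqrt{\beta N}\Big\}\le2\exp(-\beta/8)=\frac{\delta}{mT}.$$

A union bound over $e$ and $N$ completes the proof. ∎

**Lemma 5.** *For $j<k$, there are at most $m(N_{j+1}+K-1)$ steps in which the selected path has grade $j$.*

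*Proof.* Charge each such step to an edge of grade $j$ on the selected path. Consider the last step $t$ charged to an edge $e$. This edge was traversed at most $N_{j+1}-1$ times in steps $1,\dots,t'$, since its grade is $j$. It was traversed at most $K$ times in steps $t'+1,\dots,t$. Every step charged to $e$ is one of these traversals. ∎

We can now combine the lemmas.

*Proof of Theorem 1.* On the event of Lemma 4, Lemmas 3 and 5 give

$$\mathrm{Regret}(T)\le S\sqrt\beta\left(\frac{T}{\sqrt{N_k}}+m\sum_{j=0}^{k-1}\frac{N_{j+1}+K-1}{\sqrt{N_j}}\right).$$

Since $\gamma\ge1$, we have $\sqrt{N_j}\ge\gamma^{1-2^{-j}}\ge1$ and $N_{j+1}\le2\gamma^{2-2^{-j}}$. Each term of the sum is therefore at most $2\gamma+K$. Moreover, $T=m\gamma^{2-2^{-k}}$, so $T/\sqrt{N_k}\le m\gamma$. The claim follows from $m\gamma=m^{1-\alpha_k}T^{\alpha_k}$. ∎

A geometric choice of sample sizes gives logarithmic regret. Let $\Delta$ be the smallest positive value of $\theta(p)-\theta(p^*)$ over $\mathcal P$. The agent does not need to know it.

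**Proposition 6.** *Let $K=1$, $\epsilon\in(0,1]$, $M:=\lceil m^\epsilon\rceil$, $k:=\lceil\log_MT\rceil$ and $N_j:=M^j$. Then Algorithm 2 can be run with $\mathcal O(m^4T^{1/\epsilon}\log T)$ operations in total. With probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le 8\,S^2m^{1+\epsilon}\beta/\Delta.$$

*Proof.* Since $N_k\ge T$, no selected path has grade $k$. On the event of Lemma 4, Eq. 3.2 shows that a step of grade $j$ has positive regret only if $\sqrt{N_j}\le S\sqrt\beta/\Delta$. By Lemma 5, grade $j$ contributes at most $mMS\sqrt{\beta N_j}$. These terms grow geometrically with ratio at least $\sqrt2$, so their sum over the relevant grades is at most $4mMS^2\beta/\Delta$. The regret bound follows from $M\le2m^\epsilon$.

The route needs to be recomputed only when a grade changes, which happens at most $km$ times. Each computation takes $\mathcal O(m^{k+2})$ operations, and $m^k\le mT^{1/\epsilon}$. ∎

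## 4 Polynomial-Time and Multi-Agent Learning

To reach $\sqrt T$ regret, Theorem 1 needs about $\log\log T$ waypoints, so the cost of one search grows with the horizon. However, the theorem tolerates a lag of order $\sqrt{T/m}$ at no change in the rate. The agent can use this time to search for its next route while it drives the current one.

**Theorem 7.** *For every $\epsilon\in(0,1]$, there is a deterministic algorithm that uses $\mathcal O(m^{4+\log_2(1/\epsilon)})$ operations per step, once its parameters are set. With feedback lag at most $K$, it satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le k\,S\sqrt\beta\,\Big(7\,m^{1/2+\epsilon}\sqrt T+mK\Big),$$

*where $k\le1+\log_2(1/\epsilon)+\log_2\log_2T$.*

*Proof.* Write $T/m=m^\lambda$, so that $0\le\lambda\le\log_2T$. Let $k$ be the smallest positive integer with $2^k\ge\lambda/\epsilon$. It satisfies the stated bound. Since $\log_2\lambda\le\lambda/2+1$ for $\lambda>0$, it also satisfies $k\le\log_2(1/\epsilon)+\lambda/2+2$. Hence

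$$m^{k+2}\le m^{4+\log_2(1/\epsilon)}\sqrt{T/m}.\tag{4.1}$$

Use the sample sizes of Theorem 1, and divide time into blocks of $B:=\lceil\sqrt{T/m}\rceil$ steps. During each block, execute lines 1 to 3 of Algorithm 2 on the observations available at the start of the block. Divide this work evenly over the $B$ steps, and drive the resulting path throughout the next block.

In the first block, use no observations. All grades are then $0$, so a single $u$-shortest path minimizes $I$. Maintaining the averages costs $\mathcal O(m)$ operations per driven path. The running time now follows from Eq. 4.1.

This procedure is Algorithm 2 with lag at most $K+2B\le K+4\sqrt{T/m}$. Furthermore,

$$\alpha_k-\frac12=\frac1{2(2^{k+1}-1)}\le2^{-k},\qquad\text{so}\qquad (T/m)^{\alpha_k}\le m^{\epsilon}\sqrt{T/m}.$$

Substituting both bounds into Theorem 1 and using $2k+1\le3k$ proves the claim. ∎

Taking $\epsilon=1/\log_2m$ gives regret $\tilde{\mathcal O}(S\sqrt{mT}+SmK)$ with $\mathcal O(m^{4+\log_2\log_2m})$ operations per step. For long horizons this choice is polynomial as well. Indeed, if $\lambda\ge\max(16,\,4\log_2\log_2m)$, then $k\le\log_2\lambda+\log_2\log_2m+1\le\lambda/2+1$, and $\mathcal O(m^3)$ operations per step suffice.

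We next consider the synchronous fleet of [2], where $K$ vehicles drive in each round and then share their observations. Each trip receives an independent consumption vector.

**Corollary 8.** *For fixed $\epsilon>0$ and $KT\ge m$, a fleet of $K$ vehicles driving for $T$ rounds can achieve total regret $\tilde{\mathcal O}(S\,m^{1/2+\epsilon}\sqrt{KT}+SmK)$ with high probability, in polynomial time per trip.*

*Proof.* List the $KT$ trips round by round. This is a single-agent problem with lag at most $K$, and Theorem 7 applies. ∎

We now compare Theorem 7 with lower bounds. For $d\ge2$ unit-variance Gaussian arms and $T\ge d-1$, every policy has expected regret at least $\sqrt{(d-1)T}/27$ for some means in $[0,1]$ [13, Theorem 15.2]. Take $d=m/2$ internally disjoint routes of two edges each. Let the first edge of each route consume $-S$ times the reward of the corresponding arm, with $\mu_e=0$ and $\sigma_e=S$. Let the second consume nothing, with $\mu_e=\sigma_e=0$. Our assumptions hold, so every algorithm has expected regret $\Omega(S\sqrt{mT})$ on some instance. All gaps here are at most $S$, so a bound holding with probability $1-1/T$ cannot be of smaller order either.

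Thus, as a function of $S$, $m$ and $T$, Theorem 7 with $K=1$ is optimal up to $m^\epsilon$ and logarithmic factors. It is not optimal in every parameterization. With unit scales and paths of at most $L$ edges, we have $S=L$, and the bound is a further factor $\sqrt L$ above what [12] attains with an NP-hard oracle.

## 5 Hardness of Optimistic Exploration

The standard analysis of optimistic algorithms bounds the regret of each step by the total confidence width of the selected path. In this section, we show that no polynomial-time rule provides this bound for arbitrary intervals, even approximately.

**Definition 4.** An *$A$-optimistic rule* receives $(\mathcal G,s,z)$ and rational vectors $l\le u$, where the box $[l,u]$ contains a conservative vector. It returns $p\in\mathcal P$ such that, for every conservative $\theta\in[l,u]$,

$$\theta(p)-\min_{q\in\mathcal P}\theta(q)\le A\sum_{e\in p}(u_e-l_e).\tag{5.1}$$

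Minimizing $l(p)$ over $\mathcal P$ is a $1$-optimistic rule. So is minimizing jointly over paths and over the conservative vectors in the box. In particular, a valid output always exists.

**Theorem 9.** *Fix a positive integer $c$. Unless P = NP, there is no polynomial-time $2^{m^c}$-optimistic rule, even for boxes contained in $[-1,1]^{\mathcal E}$. Unless NP = RP, there is no randomized polynomial-time rule that, for each conservative $\theta$ in the box, satisfies Eq. 5.1 for $A=2^{m^c}$ with inverse polynomial probability.*

The second statement concerns the property used in frequentist analyses of Thompson Sampling, namely that a sample is optimistic with non-negligible probability [1].

### 5.1 Construction of the Network

Let $\varphi$ be a 3-CNF formula with literal occurrences $1,\dots,r$, in which every variable occurs. Given an integer $A\ge1$, set $\kappa_i:=\frac12(2A+1)^{i-r}$. Create vertices $s_1,\dots,s_{r+1}$ and $z_1,\dots,z_{r+1}$, with $s=s_1$ and $z=z_1$.

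For each occurrence $i$, we add a *switch*. For each $b\in\{0,1\}$, it has vertices $a_i^b,x_i^b,y_i^b$ and the edges in Table 1.

| Part of switch $i$ | Edges | Intervals, in order |
|---|---|---|
| Outward lane $b$ | $s_i\to a_i^b\to x_i^b\to s_{i+1}$ | $\{\kappa_i\},\ \{0\},\ [-\kappa_i,\kappa_i]$ |
| Return lane $b$ | $z_{i+1}\to y_i^b\to a_i^{1-b}\to z_i$ | $[-\kappa_i,\kappa_i],\ \{0\},\ \{\kappa_i\}$ |
| Door $b$ | $x_i^b\to y_i^b$ | $\{2\kappa_i\}$ |

*Table 1: The edges of a switch and their weight intervals.*

Next, form a sequence of *hubs* that starts with $s_{r+1}$, ends with $z_{r+1}$, and otherwise consists of new vertices. There is one consecutive pair of hubs for each variable and one for each clause. A *branch* leads from the first hub of a pair to the second through a list of doors. It is formed by joining the hubs and doors with new edges, called *links*, each with interval $[-1,1]$. An empty list gives a single link.

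- A variable has one branch for each truth value. This branch passes through door $1$ of every occurrence that the value makes false.
- A clause has one branch for each of its occurrences. This branch passes through door $0$ of that occurrence.

Every door lies on exactly one branch. Links leave only hubs and $y$-vertices, and they enter only hubs and $x$-vertices. The graph has $\mathcal O(r)$ edges and does not depend on $A$.

### 5.2 Analysis of the Reduction

We say that $p\in\mathcal P$ *turns at switch $i$* if it consists of one outward lane of each of the switches $1,\dots,i-1$, then one of

$$s_i\to a_i^b\to z_i\qquad\text{or}\qquad s_i\to a_i^b\to x_i^b\to y_i^b\to a_i^{1-b}\to z_i,\tag{5.2}$$

and then one return lane of each of the switches $i-1,\dots,1$.

**Lemma 10.** *Every $p\in\mathcal P$ either turns at some switch, or follows one branch for each variable such that the corresponding assignment satisfies $\varphi$.*

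*Proof.* Consider a path from $s_i$ to $z_i$, where $i\le r$. Its second vertex is some $a_i^b$, whose out-neighbors are $z_i$ and $x_i^b$. Continuing to $z_i$ gives the first path in Eq. 5.2.

Otherwise, the path continues to $x_i^b$. It must then enter $z_i$ from the only other in-neighbor, $a_i^{1-b}$. The in-neighbors of that vertex are $s_i$ and $y_i^b$, so its predecessor is $y_i^b$. Now, the out-neighbors of $x_i^b$ are $y_i^b$ and $s_{i+1}$, while the in-neighbors of $y_i^b$ are $x_i^b$ and $z_{i+1}$. If door $b$ is used, we obtain the second path in Eq. 5.2. If not, the path consists of outward lane $b$, a path from $s_{i+1}$ to $z_{i+1}$, and return lane $b$.

By induction, a path $p$ that never turns uses the two lanes of some index $b_i$ in each switch $i$, together with a middle part from $s_{r+1}$ to $z_{r+1}$. The middle part cannot enter any $a$-vertex or any $s_i$, since these are already used. It must therefore take the door at each $x$-vertex and the link at each $y$-vertex. Hence it follows one complete branch between each consecutive pair of hubs.

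The middle part cannot use door $b_i$, so it never uses both doors of a switch. For each clause, it uses door $0$ of some occurrence in that clause. Door $1$ of this occurrence is thus not on the chosen variable branch, which means that the occurrence is true. ∎

**Lemma 11.** *The box contains a conservative vector. If $\varphi$ is satisfiable, then it contains a conservative $\theta$ for which every turning path violates Eq. 5.1.*

*Proof.* Choose any $b_1,\dots,b_r\in\{0,1\}$. Define a potential $\pi$ that is zero on all hubs and on all $s_i$ and $z_i$, and set

$$\pi(a_i^b)=\pi(x_i^b)=-\pi(y_i^b)=\begin{cases}\kappa_i&\text{if }b=b_i,\\-\kappa_i&\text{otherwise.}\end{cases}$$

On edges whose interval is a single point, $\theta$ is prescribed. On every other edge $(v,v')$, let $\theta_{(v,v')}:=\pi(v')-\pi(v)$. This lies in the required interval, since $\kappa_i\le\frac12$.

Consider the reduced weights $\theta_{(v,v')}+\pi(v)-\pi(v')$. They equal $2\kappa_i$ on $(s_i,a_i^{1-b_i})$ and on $(a_i^{b_i},z_i)$, they equal $4\kappa_i$ on door $b_i$, and they vanish on all other edges. They are non-negative, so $\theta$ is conservative.

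Given a satisfying assignment, let $b_i=1$ exactly when occurrence $i$ is true. Take the lanes $b_i$, the variable branches of the assignment, and the branch of one true occurrence in each clause. Only doors $1-b_i$ are used, so these pieces form a path in $\mathcal P$. All its reduced weights vanish, and hence its weight is $0$.

Let $p$ turn at switch $i$. Its part in Eq. 5.2 has weight $2\kappa_i$ or $4\kappa_i$. The parts before and after have non-negative weight, since their endpoints have potential zero. The left side of Eq. 5.1 is therefore at least $2\kappa_i$. The right side is

$$4A\sum_{j<i}\kappa_j<4A\cdot\frac{\kappa_i}{2A}=2\kappa_i.\qquad∎$$

*Proof of Theorem 9.* Build the instance with $A=2^{m^c}$. Its numbers have polynomial bit length, and it is a valid input by Lemma 11. Run the rule, and accept if the returned path does not turn.

If $\varphi$ is unsatisfiable, every path turns, by Lemma 10. If $\varphi$ is satisfiable, a path satisfying Eq. 5.1 for the vector of Lemma 11 does not turn. A deterministic rule thus decides 3-SAT. Polynomially many repetitions of a randomized rule decide it with one-sided error. ∎

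The same instances show that an exponential dependence on the number of grades is necessary for the guarantee of Lemma 3.

**Corollary 12.** *Under the Exponential Time Hypothesis, no algorithm finds a path satisfying Eq. 3.2 under the hypotheses of Lemma 3, without being given $\theta$, in time $2^{o(k)}$ times a polynomial in the input length.*

*Proof.* Use the construction with $A=2n$, and set $\sigma_e=1$, $S=n$ and $k=r$. Give grade $0$ to links, grade $r-i$ to the edges of positive width in switch $i$, and grade $r$ to all other edges. Set $\rho_0=2$, $\rho_r=0$ and $\rho_{r-i}=2\kappa_i$ for $1\le i<r$.

Then $u_e-l_e\le\rho_{g(e)}\le2(u_e-l_e)$ for every edge. Hence Eq. 3.1 holds throughout the box, and Eq. 3.2 implies Eq. 5.1. Such an algorithm would decide 3-SAT with $r$ literal occurrences in time $2^{o(r)}$, which the hypothesis excludes [9]. ∎

These hard instances have many different scales of uncertainty, spanning an exponential range. A learning agent can choose its own scales, and Theorem 7 needs only $\mathcal O(\log\log T)$ of them for fixed $\epsilon$. This is why learning remains tractable.

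## 6 Conclusion

Conservation of energy is enough for efficient online navigation with recuperation. A search over pessimistic routes with a few waypoints gives $\sqrt T$ regret in polynomial time on every directed network, without rectified weights, a known potential or loops. This holds although optimistic route selection is NP-hard to approximate. We have not determined whether polynomial time suffices to remove the factor $m^\epsilon$ at all horizons, or to remove the factor $\sqrt L$ that remains for unit scales.
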